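# The Cost of Objective Function Evaluations When the Objective Is a Path Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized estimating equations, the gradient is given by a formula and the objective is its integral along a path. Since the path is arbitrary, different objective evaluations can share work. We ask how many gradient evaluations a list of objective values really costs when the gradient is Lipschitz continuous. For $m$ known points and a common tolerance, we determine this number up to an additive $2m$. We then give a deterministic method that answers requests one at a time, with arbitrary tolerances, at a cost within an absolute constant factor of the optimum in hindsight. When exact objective evaluations can be bought at a fixed price, a distance trigger preserves this guarantee for a common tolerance, and no method preserves it for arbitrary tolerances. Finally, we obtain a gradient-only method for certified global minimization that is optimal function by function, up to a factor depending only on the dimension.

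## 1. Introduction

In quasi-likelihood and generalized estimating equation models, the statistician specifies a vector field $\dot F$. If this field is irrotational, an objective function is defined by
$$F(\theta)=F(\theta_{\mathrm{ref}})+\int_0^1 \dot F(p(u))^\intercal \dot p(u)\,du, \tag{1.1}$$
where $p$ is any path from a reference point $\theta_{\mathrm{ref}}$ to $\theta$ [14, Chapter 9]. Objective values are then much more expensive than gradients. This motivates the methods of Varner and Patel [19, 20], which evaluate the objective only when a test on the iterates is triggered. In [19, §6], each value is an integral along the segment from the reference point. However, the paths in (1.1) can be chosen to overlap. What is the least cost of the values that a method requests, and can it be attained without knowing the requests in advance?

Classical quadrature theory treats a single integral over a given domain [18]. Integration paths have been optimized for particular analytic integrands [5, 15], and the benefit of objective values has been determined for finding stationary points in one dimension [8]. These works do not price a list of objective values.

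Network design is closer to our question. Sharing paths under a concave cost is the subject of branched transport [11, 23], and its optimal cost on lattices is known up to constants [4]. Related point placement problems appear in [6, 22]. Unfortunately, the standard online problems incur unbounded losses. For $m$ requests, the best ratio of online to hindsight cost is of order $\log m$ for Steiner trees and single-sink buy-at-bulk networks [12, 13], and it is unbounded for Steiner trees even in the plane [1]. For facility location it is of order $\log m/\log\log m$ [10].

The objective is also needed to choose among the roots of $\dot F$, which is a global minimization problem. For Lipschitz functions accessed through their values, the cost of certified minimization on each function was determined up to a logarithm in [3], and the logarithm was removed in [24]. That cost is the integral of a local quantity. With gradients alone, comparing two distant points has a cost of its own, which such an integral does not capture.

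*In short, we know of no result that gives the cost of many evaluations of (1.1), and the nearest online results suggest a logarithmic penalty for not knowing the future.* We compute this cost with its exact leading constant (Theorem 3.2). Our main result is that the online penalty is bounded by an absolute constant, whatever the dimension, the requests and the tolerances (Theorem 4.4). We then determine when an exact objective evaluation should be bought (Theorem 5.1 and Proposition 5.2), and give an instance-optimal method for certified global minimization from gradients (Theorem 6.1). All results concern evaluation counts of deterministic procedures. Our online constant is large, and we make no claim about practical performance.

## 2. Problem Formulation

We work under the assumptions of [19].

**Assumption 2.1.** The function $F:\mathbb R^n\to\mathbb R$ is bounded below and differentiable, and its gradient $\dot F$ is locally Lipschitz continuous.

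Let $\mathcal L(C)$ be the Lipschitz rank of $\dot F$ on $C$, and let $\mathcal F_L$ be the class of such functions with $\mathcal L(\mathbb R^n)\le L$. Norms are Euclidean, and $B(x,r)$ is a closed ball.

An *anchor* is a point at which $F$ and $\dot F$ are known. Let $A$ be a finite nonempty set of anchors, such as $\{\theta_{\mathrm{ref}}\}$. A *request* is a pair $(x_t,\eta_t)$ with $x_t\in\mathbb R^n$ and tolerance $\eta_t>0$. For a finite list of requests, let $X$ be the set of requested points and $m=|X|$.

A *procedure* deterministically and adaptively evaluates $\dot F$ at points of its choice. It is *$L$-valid* if, for every $F\in\mathcal F_L$, it returns each $F(x_t)$ with error at most $L\eta_t/4$ after finitely many evaluations. Its *gradient count* is the number of distinct evaluation points. We always include the requested points in this count, since a gradient method evaluates $\dot F$ at its iterates anyway.

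**Definition 2.2.** A *chain* is a sequence of points $p_0,\dots,p_s$, and its *energy* is $\sum_i\|p_i-p_{i-1}\|^2$. For a finite set $P$ and $x\in A\cup P$, let $\rho_{A,P}(x)$ be the least energy of a chain in $A\cup P$ from $A$ to $x$. A *design* is a finite set $P\supseteq X$ with $\rho_{A,P}(x_t)\le\eta_t$ for all $t$. The least size of a design is $N(A)$.

The function $\rho_{A,P}$ is a distance in the edge-squared metric [9]. As in any shortest path problem, the least-energy chains can be chosen to form a forest rooted in $A$, with at most $|P|$ edges. Cutting each edge into $q$ equal parts gives a set $P'\supseteq P$ with
$$|P'|\le q|P|\quad\text{and}\quad \rho_{A,P'}\le \rho_{A,P}/q\ \text{ on }P. \tag{2.1}$$

The next two lemmas show that energy measures the integration error exactly.

**Lemma 2.3.** *If a chain lies in a compact convex set $C$, then*
$$\Big|F(p_s)-F(p_0)-\sum_{i=1}^s\tfrac12\big(\dot F(p_{i-1})+\dot F(p_i)\big)^\intercal(p_i-p_{i-1})\Big|\le\frac{\mathcal L(C)}4\sum_{i=1}^s\|p_i-p_{i-1}\|^2 .$$

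*Proof.* For one step from $p$ to $p'$, the function $\varphi(u)=\dot F(p+u(p'-p))^\intercal(p'-p)$ has Lipschitz rank at most $\mathcal L(C)\|p'-p\|^2$ on $[0,1]$. The error of this step is $\int_0^1(\frac12-u)\varphi'(u)\,du$, and $\int_0^1|\frac12-u|\,du=\frac14$. Sum over the steps. ∎

**Lemma 2.4.** *For finite $P$ and $M>0$, there is a compactly supported $\Phi\in\mathcal F_M$ such that $\dot\Phi=0$ and $\Phi=\frac M4\rho_{A,P}$ on $A\cup P$.*

*Proof.* We use the following case of Wells's extension theorem ([21]; see [2, Theorem 3.4]). If $Y\subseteq\mathbb R^n$ and $f:Y\to\mathbb R$ satisfy $|f(x)-f(y)|\le \frac M4\|x-y\|^2$, then $f$ has a differentiable extension to $\mathbb R^n$ whose gradient is $M$-Lipschitz and vanishes on $Y$.

The function $f=\frac M4\rho_{A,P}$ satisfies this condition on $A\cup P$. Choose $D>0$ with $D^2\ge\max\rho_{A,P}$, and set $f=0$ at all points at distance at least $D$ from $A\cup P$. The condition still holds, and the extension is compactly supported. ∎

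**Proposition 2.5.** *The least worst-case gradient count of an $L$-valid procedure that knows all requests in advance is $N(A)$. Moreover, every $L$-valid procedure has gradient count at least $N(A)/2$ on every $F\in\mathcal F_{L/2}$.*

*Proof.* By Lemma 2.3, every design yields a valid procedure. Conversely, run a valid procedure on $F\in\mathcal F_{L-M}$, and let $P$ be its set of evaluation points. The functions $F\pm\Phi$ belong to $\mathcal F_L$ and produce the same run. Hence $M\rho_{A,P}(x_t)\le L\eta_t$ for every $t$. Taking $F=0$ and $M=L$ shows that $P$ is a design. Taking $M=L/2$ and using (2.1) with $q=2$ proves the second claim. ∎

## 3. The Cost of Known Requests

In this section all requests have the same tolerance $\eta$.

**Definition 3.1.** A *network* is a finite rooted forest $T$ whose vertices are distinct points of $\mathbb R^n$, whose root set is $A$, and whose vertices include $X$. For a non-root vertex $v$, let $\ell_v$ be its distance to its parent. Define recursively
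$$\lambda(v)^2=\sum_{u\text{ child of }v}(\ell_u+\lambda(u))^2,\qquad \lambda(T)^2=\sum_{a\in A}\lambda(a)^2,\qquad \Lambda=\inf_T\lambda(T).$$

Thus lengths add in series, and their squares add in parallel.

**Theorem 3.2.** *For every $n$, $A$, $X$ and $\eta$,*
$$\Lambda^2/\eta\ \le\ N(A)\ \le\ \Lambda^2/\eta+2m .$$
*Hence, computing $F$ on $X$ to accuracy $\epsilon$ over $\mathcal F_L$ costs $L\Lambda^2/(4\epsilon)$ gradient evaluations, up to an additive $2m$.*

*Proof.* Let $P$ be a design, and let $T$ be its forest of least-energy chains to $X$. Let $n_v$ be the number of strict descendants of $v$, and $e_v$ the largest energy of a downward path from $v$. We claim that $\lambda(v)^2\le n_ve_v$. This is trivial at a leaf. If it holds at a child $u$ of $v$, then the Cauchy–Schwarz inequality gives
$$(\ell_u+\lambda(u))^2\le(1+n_u)(\ell_u^2+e_u)\le(1+n_u)e_v .$$
Summing over the children proves the claim. Summing over the roots gives $\Lambda^2\le|P|\eta$.

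Conversely, let $T$ be a network. Among the vertices outside $A\cup X$, repeatedly delete leaves and bypass vertices with one child. By the triangle inequality, this does not increase $\lambda(T)$. At most $2|X\setminus A|$ edges remain. Set $\beta_a=\eta$ at each root. For a child $u$ of $v$, set
$$y_u=\frac{\ell_u(\ell_u+\lambda(u))}{\beta_v},\qquad \beta_u=\frac{\beta_v\lambda(u)}{\ell_u+\lambda(u)} .$$
Here $\beta_u=0$ only at leaves. Cut the edge above $u$ into $\lceil y_u\rceil$ equal parts. Its energy becomes at most $\ell_u^2/y_u=\beta_v-\beta_u$, so every path from a root has energy at most $\eta$.

With the convention $0/0=0$, we have $y_u+\lambda(u)^2/\beta_u=(\ell_u+\lambda(u))^2/\beta_v$. By induction, the $y_u$ below $v$ sum to $\lambda(v)^2/\beta_v$. The cut points, the non-root vertices and $X\cap A$ therefore form a design of size at most $\lambda(T)^2/\eta+2m$. ∎

**Example 3.3 (orthogonal steps).** Let $A=\{0\}$, $x_0=0$, and let $x_t$ be the sum of the first $t$ coordinate vectors, for $t\le m\le n$. Straight segments from the anchor give $\lambda^2=m(m+1)/2$. Integrating along the trajectory gives $\lambda^2=m^2$.

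Now join $x_t$ to $x_{t-2^i}$, where $2^i$ is the largest power of two dividing $t$, as in the Rademacher–Menshov argument. With $s=\lfloor\log_2m\rfloor+1$, cut this edge into $\lceil s2^i/\eta\rceil$ parts. Each edge then has energy at most $\eta/s$, and each path has at most $s$ edges. There are at most $m2^{-i}$ edges for each $i$, so $N(A)\le m+ms^2/\eta$. Both obvious choices of paths thus lose a factor of order at least $m/\log^2m$ for small $\eta$.

## 4. Our General Method

An optimization method needs each value before it chooses its next request. In Section 4.1, we present a method for this setting. In Section 4.2, we compare its cost with $N(A)$.

### 4.1. Our Method

Let $r_j=4^j$ for $j\in\mathbb Z$, and let $c=12000$. The method stores a measure $\nu$ on the requested points, sets $\mathcal H_{j,k}$ of requested points called *hubs* ($j,k\in\mathbb Z$), and labeled segments called *links*. Initially $\nu=0$, and there are no hubs or links. Nothing is ever deleted.

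> **Algorithm 1.** $\mathrm{Connect}(x,\eta,a,R)$, where $\|x-a\|\le R$.
>
> The subroutine $\mathrm{Hub}(j,k)$ returns a point of $\mathcal H_{j,k}$ within $3r_j$ of $x$. If there is none, it inserts $x$ into $\mathcal H_{j,k}$ and returns $x$.
>
> 1. If $R^2\le\eta$, return the chain $(a,x)$.
> 2. Set $j_0=\max\{j:16r_j^2\le\eta\}$, $j_1=\max\{j:2r_j\le R\}$ and $J=\{j_0,\dots,j_1\}$.
> 3. Find the least $w\ge0$ such that
> $$\sum_{j\in J}\frac{r_j}{\sqrt{\nu(B(x,r_j))+w}}\le\frac\eta c, \tag{4.1}$$
> and add mass $w$ to $\nu$ at $x$.
> 4. For $j\in J$, set $\kappa_j=\max\{k:64^k\le\nu(B(x,r_j))\}$. Set $k_{j_0}=\kappa_{j_0}$ and $k_j=\min\{\kappa_j,k_{j-1}+1\}$ for $j>j_0$.
> 5. Set $p_{j_0}=\mathrm{Hub}(j_0,k_{j_0})$.
> 6. For $j=j_0,\dots,j_1$:
>    - Set $\tau=k_{j+1}-k_j$ if $j<j_1$, and $\tau=*$ if $j=j_1$.
>    - If no link has the label $(p_j,j,k_j,\tau)$, create one. It runs from $p_j$ to $\mathrm{Hub}(j+1,k_{j+1})$ if $j<j_1$, and to $a$ if $j=j_1$. Cut it into $\lceil r_j8^{k_j}\rceil$ equal parts, and evaluate $\dot F$ at the cut points.
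>    - Let $p_{j+1}$ be the far end of the link with this label.
> 7. Return the chain that follows these links, through their cut points, from $p_{j_1+1}$ to $p_{j_0}$, and then steps to $x$.

**Weights.** The measure $\nu$ records demand for accuracy. At scale $r$, a region of mass $M$ is given about $\sqrt M$ evaluations per unit length, so crossing it costs energy of about $r/\sqrt M$. Each request adds just enough mass to meet its own tolerance. The sum in (4.1) is a discrete majorizing-measure integral [17], and raising weights greedily is in the spirit of online primal-dual methods [7].

**Well-definedness.** In step 2, $4r_{j_0}\le\sqrt\eta<R$, so $J$ is nonempty. We read $r/0$ as $\infty$, so every ball in step 4 has positive mass. If $w>0$, then (4.1) is an equality by continuity. Since $\kappa_j$ is nondecreasing, $\tau\in\{0,1,*\}$. We write $J_t$ and $w_t$ for the values in call $t$, with $J_t=\emptyset$ and $w_t=0$ if the call ends in step 1.

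### 4.2. Cost Analysis

The analysis has three steps.

1. *Accuracy.* Every returned chain meets its tolerance.
2. *Accounting.* The cost is bounded by a sum over any covers of the requests at all scales.
3. *Covers from a design.* Any design yields covers for which this sum is small, with no loss from the number of scales.

**Accuracy.** We first check that reusing links does not move the chain far from $x$.

**Lemma 4.1.** *The chain returned by Algorithm 1 has energy at most $\eta$. It starts at the point $a$ of this call, or at that of an earlier call with the same $j_1$.*

*Proof.* The second claim follows from the labels. For the first, we show by induction, over the calls and over $j\in J$, that $\|p_j-x\|\le6r_j$ and that links of scale $j$ have length at most $18r_j$.

We have $\|p_{j_0}-x\|\le3r_{j_0}$. Suppose $\|p_j-x\|\le 6r_j$. A new link to a hub has length at most $6r_j+3r_{j+1}=18r_j$. A new link to $a$ has length at most $6r_j+R\le14r_j$. Whether the link is new or old, $\|p_{j+1}-x\|\le24r_j=6r_{j+1}$, which completes the induction.

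Step 4 gives $k_j=\min_{j_0\le i\le j}(\kappa_i+j-i)$. Therefore $r_j8^{-k_j}\le\sum_{j_0\le i\le j}2^{i-j}r_i8^{-\kappa_i}$. Since $8^{-\kappa_i}\le8/\sqrt{\nu(B(x,r_i))}$, (4.1) yields $\sum_{j\in J}r_j8^{-k_j}\le16\eta/c$. The energy is thus at most
$$9r_{j_0}^2+\sum_{j\in J}\frac{(18r_j)^2}{r_j8^{k_j}}\le\Big(\frac9{16}+\frac{324\cdot16}{12000}\Big)\eta<\eta .\qquad∎$$

**Accounting.** Consider any finite sequence of calls. Let $\nu^j$ be the measure just after the last call with $j\in J_t$, and let $\nu^j=0$ if there is no such call.

**Lemma 4.2.** *For each $j$, let $\mathcal Q_j$ be a family of subsets of $X$, each of diameter at most $r_j$, that covers $X\cap B(x_t,r_j)$ whenever $j\in J_t$. Define*
$$G=\sum_jr_j\sum_{Q\in\mathcal Q_j}\sqrt{\nu^j(Q)},\qquad E=\sum_tw_t\eta_t .$$
*Then the gradient count is at most $m+4G$, and $E\le2cG$.*

*Proof.* Distinct hubs in $\mathcal H_{j,k}$ are more than $3r_j$ apart. Hence each $Q\in\mathcal Q_j$ meets at most one of the balls $B(h,r_j)$, $h\in\mathcal H_{j,k}$. Each such ball has $\nu^j$-mass at least $64^k$, and this mass is covered by $\mathcal Q_j$. It follows that
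$$64^k|\mathcal H_{j,k}|\le\sum_{Q\in\mathcal Q_j}\min\{\nu^j(Q),64^k\}.$$
For $q>0$, choose the integer $k'$ with $z=8^{k'}/\sqrt q\in(\frac18,1]$. Summing two geometric series gives
$$\sum_{k\in\mathbb Z}8^{-k}\min\{q,64^k\}=\frac{8z+1/z}{7}\sqrt q\le\frac97\sqrt q .$$
A hub in $\mathcal H_{j,k}$ starts at most three links with indices $(j,k)$, and each has fewer than $r_j8^k$ interior cut points. Hubs are requested points, so the gradient count is at most
$$m+3\sum_{j,k}r_j8^k|\mathcal H_{j,k}|\le m+\tfrac{27}7G .$$

For the second claim, let $\nu_t$ be the measure after call $t$. Equality in (4.1) gives
$$E=c\sum_jr_j\sum_{t:\ j\in J_t,\ w_t>0}\frac{w_t}{\sqrt{\nu_t(B(x_t,r_j))}} .$$
Fix $j$, and assign each $t$ in the inner sum to a set $Q\in\mathcal Q_j$ containing $x_t$. Let $W_t$ be the total weight assigned to that set up to and including call $t$. Since $Q\subseteq B(x_t,r_j)$, the term for $t$ is at most
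$$w_t/\sqrt{W_t}\le2\big(\sqrt{W_t}-\sqrt{W_t-w_t}\big).$$
The terms assigned to $Q$ telescope to at most $2\sqrt{\nu^j(Q)}$. ∎

**Covers from a design.** Cutting the forest of a design at regular depths gives a cover at each scale. Charging the whole forest at every scale would lose a factor equal to the number of scales. To avoid this, we split the forest into paths of nearly constant flow, as in a heavy-path decomposition [16], and show that each path is charged essentially at one scale.

**Lemma 4.3.** *Let $A$ and $P\supseteq X$ be finite and nonempty, and let $\nu$ be a finite measure on $X$. There are families $\mathcal Q_j$ of subsets of $X$, each of diameter at most $r_j$, such that $\mathcal Q_j$ covers $\{x\in X:\operatorname{dist}(x,A)\ge r_j/2\}$ and*
$$\sum_{j\in\mathbb Z}r_j\sum_{Q\in\mathcal Q_j}\sqrt{\nu(Q)}\le82\Big(|P|\sum_{x\in X}\nu(\{x\})\rho_{A,P}(x)\Big)^{1/2}.$$

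*Proof.* Regard the forest $T$ of least-energy chains as a union of intervals with their Euclidean lengths, ignoring crossings. Let $d_T$ be the path length. Depth is the path length from the root, and integrals are with respect to length. For $y\in T$, let $f(y)$ be the mass of the requested points below $y$, and set
$$Q_j(y)=\{x\in X\text{ below }y:\ r_j/4\le d_T(y,x)<r_j/2\},\qquad q_j(y)=\nu(Q_j(y)).$$
Each $Q_j(y)$ has diameter at most $r_j$.

*Choosing the covers.* For $u\in(0,r_j/4)$, take the sets $Q_j(y)$ for which the depth of $y$ lies in $u+(r_j/4)\mathbb Z$. They cover every requested point of depth at least $r_j/2$, and hence every one at distance at least $r_j/2$ from $A$. Averaging over $u$, we find such a family $\mathcal Q_j$ with
$$r_j\sum_{Q\in\mathcal Q_j}\sqrt{\nu(Q)}\le4\int_T\sqrt{q_j}. \tag{4.2}$$

*Summing over scales on one path.* Edges with $f=0$ do not contribute. Say that an edge has *class* $k$ if $2^{k-1}<f\le2^k$ in its interior. An edge of class $k$ has at most one child edge of class $k$. The edges with $f>0$ therefore split into maximal downward paths of constant class, which we call *runs*.

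Let $S$ be a run of class $k$, and let $T_S$ consist of its top edge and everything below that edge. Set $b_S=\int_{T_S}f$ and $\sigma=2^{1-k}b_S$. Since $f>2^{k-1}$ on $S$, the length of $S$ is at most $\sigma$.

A requested point belongs to $Q_j(y)$ for a set of $y$ of length at most $r_j/4$. Hence $\int_Sq_j\le2^kr_j/4$. Also, $b_S$ is the $\nu$-weighted sum of the path lengths from the top of $S$ to the requested points of $T_S$. By Markov's inequality, $q_j\le4b_S/r_j\le2^k\cdot4\sigma/r_j$ in the interior of $S$. Using Cauchy–Schwarz with the first bound, and using the second directly,
$$\int_S\sqrt{q_j}\le2^{k/2}\sigma\min\{z_j,1/z_j\},\qquad z_j=\sqrt{r_j/(4\sigma)} .$$
Since $z_{j+1}=2z_j$, the minima sum to at most $3$. Thus
$$\sum_j\int_S\sqrt{q_j}\le6\cdot2^{-k/2}\int_{T_S}f. \tag{4.3}$$

*Summing over runs.* The function $f$ is nonincreasing along downward paths. So an interior point $y$ of an edge of class $l$ lies in $T_S$ for at most one run of each class $k\ge l$, and for no run of smaller class. Moreover, $\sum_{k\ge l}2^{-k/2}\le(2+\sqrt2)/\sqrt{f(y)}$. By (4.2) and (4.3),
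$$\sum_jr_j\sum_{Q\in\mathcal Q_j}\sqrt{\nu(Q)}\le24(2+\sqrt2)\int_T\sqrt f\le82\sum_e\ell_e\sqrt{f_e},$$
where edge $e$ has length $\ell_e$ and $f=f_e$ in its interior. There are at most $|P|$ edges, and $\sum_e\ell_e^2f_e=\sum_x\nu(\{x\})\rho_{A,P}(x)$. The Cauchy–Schwarz inequality completes the proof. ∎

Our main result follows from the three lemmas.

**Theorem 4.4.** *Let $F$ satisfy Assumption 2.1. Answer each request by calling $\mathrm{Connect}(x_t,\eta_t,a_t,\|x_t-a_t\|)$, where $a_t$ is an anchor nearest to $x_t$, and applying the trapezoidal rule along the returned chain. Then the following hold.*

1. *The error in $F(x_t)$ is at most $\mathcal L(C_t)\eta_t/4$, where $C_t$ is the convex hull of $A\cup\{x_1,\dots,x_t\}$.*
2. *After every request, the gradient count is at most $10^9N(A)$, where $N(A)$ refers to the requests made so far.*

*Proof.* The chain lies in $C_t$, so the first claim follows from Lemmas 2.3 and 4.1.

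For the second, apply Lemma 4.3 to an optimal design and the current measure $\nu$. If $j\in J_t$, then $\operatorname{dist}(x_t,A)\ge2r_j$, so every point of $B(x_t,r_j)$ is at distance at least $r_j$ from $A$. The families $\mathcal Q_j$ therefore satisfy the hypothesis of Lemma 4.2. Since $\nu^j\le\nu$ and $\sum_tw_t\rho_{A,P}(x_t)\le E$,
$$G\le82\sqrt{N(A)E}\le82\sqrt{2cN(A)G}.$$
Hence $G\le2\cdot82^2cN(A)$. As $m\le N(A)$, the count is at most $(1+8\cdot82^2c)N(A)\le10^9N(A)$. ∎

The theorem holds for every sequence of requests, so they may depend on earlier answers. The method never uses a Lipschitz rank. By Proposition 2.5, on each $F\in\mathcal F_{L/2}$ it is within a constant factor of every $L$-valid procedure that is given the whole list in advance.

Our applications also require a comparison with anchors that the method does not know.

**Proposition 4.5.** *Suppose the calls to Algorithm 1 come in consecutive phases. In phase $i$, the tolerance is $\eta_i$ and the argument $R$ is at most $R_i$, where the $R_i$ are nonincreasing. Let $\Pi=\sum_iR_i^2/\eta_i$. Then, for every finite nonempty $A'\subset\mathbb R^n$, the gradient count is at most $10^9\big(N(A')+|A'|\Pi\big)$.*

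*Proof.* Apply Lemma 4.3 to $A'$, an optimal design for $A'$, and the final measure. Assign each requested point to a nearest point of $A'$. For each $a\in A'$, add to $\mathcal Q_j$ the set of points that are assigned to $a$ and lie within $r_j/2$ of it. Each $\mathcal Q_j$ now covers $X$.

Let $W_i$ be the mass added in phase $i$. Since the $R_i$ are nonincreasing, $\nu^j(X)\le\sum_{i:R_i\ge2r_j}W_i$. The added sets are disjoint at each scale, so their contribution to $G$ is at most
$$\sum_jr_j\sqrt{|A'|\,\nu^j(X)}\le\sqrt{|A'|}\sum_i\sqrt{W_i}\sum_{j:\,2r_j\le R_i}r_j\le\sqrt{|A'|}\sum_iR_i\sqrt{W_i}\le\sqrt{|A'|\,\Pi E}.$$
Thus $G^2\le(82^2+1)\big(N(A')+|A'|\Pi\big)E$. We conclude with Lemma 4.2, as in Theorem 4.4. ∎

## 5. A Trigger for Exact Objective Evaluations

Suppose now that no anchor is given, but that any point can be made an anchor by an exact evaluation, at the price of $K\ge1$ gradient evaluations. The *total cost* is the gradient count plus $K$ times the number of exact evaluations. The optimum in hindsight is
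$$\mathrm{OPT}=\min_{A\neq\emptyset}\big(K|A|+N(A)\big).$$
Indeed, a valid procedure must buy an anchor, since gradients do not determine an additive constant. The proof of Proposition 2.5 then applies with $A$ equal to the set of anchors bought.

Varner and Patel trigger an objective evaluation when, among other events, the iterate moves a prescribed distance from the last accepted point [19, Algorithm 3.1]. A trigger of this form is optimal here, up to a constant, if distance is measured to all earlier evaluations.

**Theorem 5.1.** *Suppose all requests have tolerance $\eta$. On request $x_t$, evaluate $F(x_t)$ exactly if no anchor lies within $2\sqrt{K\eta}$ of $x_t$. Then proceed as in Theorem 4.4 with the current anchors. This procedure is $L$-valid for every $L$. It spends at most $\mathrm{OPT}$ on exact evaluations, and its total cost is at most $5\cdot10^9\,\mathrm{OPT}$.*

*Proof.* Validity follows from Lemmas 2.3 and 4.1. We next observe that
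$$\rho_{A,P}(x)\le\eta\ \Longrightarrow\ B\big(x,\sqrt{K\eta}\big)\text{ contains a point of }A\text{ or more than }K\text{ points of }P. \tag{5.1}$$
Indeed, suppose the ball contains no anchor, and let $u$ be the number of vertices of a least-energy chain to $x$ that follow its last vertex outside the ball. The last $u$ steps span more than $\sqrt{K\eta}$. By Cauchy–Schwarz, $\eta>K\eta/u$, so $u>K$.

Let $(A^*,P^*)$ attain $\mathrm{OPT}$. The balls of radius $\sqrt{K\eta}$ around the purchased anchors are disjoint. By (5.1), there are at most $|A^*|+|P^*|/K=\mathrm{OPT}/K$ of them. Finally, Proposition 4.5 with one phase, $A'=A^*$ and $\Pi=4K$ bounds the gradient count by $4\cdot10^9\,\mathrm{OPT}$. ∎

In contrast to Theorem 4.4, the common tolerance cannot be dropped.

**Proposition 5.2.** *With arbitrary tolerances, the best ratio of total cost to $\mathrm{OPT}$ that an online $L$-valid procedure can guarantee lies between $K$ and $K+1$, in every dimension.*

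*Proof.* Evaluating every requested point exactly costs $(K+1)m\le(K+1)\,\mathrm{OPT}$.

For the lower bound, run the procedure on $F=0$. Given a ball $B_t=B(x_t,h_t)$ with $h_t>0$ that contains no earlier evaluation point, request $x_t$ with $\eta_t=h_t^2/K$. By Lemma 2.4, the points evaluated when the answer is returned must satisfy $\rho_{A,P}(x_t)\le\eta_t$. By (5.1), the procedure has spent at least $K$ on new evaluations in $B_t$.

Choose $B_{t+1}\subseteq B(x_t,\sqrt{\eta_t})\subseteq B_t$ to avoid the finitely many evaluation points, and repeat. After $m$ requests the total cost is at least $mK$. However, $\|x_m-x_t\|^2\le\eta_t$ for every $t$, so the single anchor $x_m$ gives $\mathrm{OPT}\le K+m$. Let $m\to\infty$. ∎

## 6. Selecting the Best Root

We finally consider certifying a global minimizer over $\Omega=[0,1]^n$. Fix $0<\epsilon\le L$. Call a deterministic method *reliable* if it evaluates only the gradient and, for every $F\in\mathcal F_L$, stops and returns $z\in\Omega$ with $F(z)\le\min_\Omega F+\epsilon$.

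Our method is standard dyadic branch and bound, with values supplied by Algorithm 1. Let $e_i=(n+2)L4^{-i}/8$, and let $b\ge0$ be the least integer with $2e_b\le\epsilon$.

> **Algorithm 2.** Set $\mathcal C_0=\{\Omega\}$. For $i=0,\dots,b$:
>
> 1. Let $U_i$ be the union of the closed cubes in $\mathcal C_i$, and let $R_i$ be the least $r_j$ with $r_j\ge\operatorname{diam}U_i$.
> 2. If $i=0$ or $R_i<R_{i-1}$, let $a$ be the center of any cube in $\mathcal C_i$. Otherwise keep $a$.
> 3. For the center $x$ of each cube, call $\mathrm{Connect}(x,4^{-i},a,R_i)$, and let $v(x)$ be the trapezoidal sum along the chain. The *score* of the cube is the minimum over it of the model $\theta\mapsto v(x)+\dot F(x)^\intercal(\theta-x)$.
> 4. If $i=b$, return a point attaining the least score. Otherwise, keep the cubes whose score is within $2e_i$ of the least, and split each into $2^n$ cubes to form $\mathcal C_{i+1}$.

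As in [3], our instance-wise comparison assumes some slack between the true and the assumed Lipschitz rank.

**Theorem 6.1.** *Algorithm 2 is reliable. Suppose $F\in\mathcal F_{L/8}$ attains its minimum over $\mathbb R^n$ in $\Omega$. If some reliable method uses $N'$ gradient evaluations on $F$, then Algorithm 2 uses at most $C_n(N'+1)$ on $F$, where $C_n$ depends only on $n$.*

The competing method may be tailored to $F$.

*Proof.* Let $F^*=\min_\Omega F$. We write $\lesssim$ for inequalities up to factors depending only on $n$.

*Reliability.* The sets $U_i$ are nested. Hence the $R_i$ are nonincreasing, and $\|x-a\|\le R_i$ in every call. Calls with the same $j_1$ have the same $R_i$, and so the same $a$. By Lemma 4.1, all chains in a phase start at the current $a$. By Lemma 2.3 and Taylor's theorem, each model approximates $F-F(a)$ on its cube within $L4^{-i}/4+nL4^{-i}/8=e_i$.

Therefore a cube containing a minimizer is always kept, and every kept cube contains a point with $F-F^*\le4e_i$. The output satisfies $F-F^*\le2e_b\le\epsilon$.

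*What the competitor must evaluate.* Now let $F$ be as in the statement, and define
$$s(x)=\sqrt{5(F(x)-F^*+\epsilon)/L}.$$
The descent lemma gives $\|\dot F\|^2\le\frac L4(F-F^*)$, so $s$ is Lipschitz with rank at most $\sqrt5/4<3/5$. We also have $\epsilon\le(n+2)L4^{-i}$ for $i\le b$. Since $\Omega$ contains a minimizer, and kept cubes satisfy the bound above, there is an integer $c_n$ such that
$$s^2\le c_n4^{-i}\quad\text{on }U_i,\qquad i=0,\dots,b. \tag{6.1}$$

Let $z$ be the competitor's output, and let $P$ consist of $z$ and its evaluation points, so that $|P|\le N'+1$. For $x\in\Omega$, apply Lemma 2.4 to $\{z\}$ and $P\cup\{x\}$ with $M=7L/8$. The competitor also returns $z$ on $F-\Phi\in\mathcal F_L$. Hence $F(z)\le F(x)-\Phi(x)+\epsilon$. Since $F(z)\ge F^*$ and $32/7<5$,
$$\rho_{\{z\},P\cup\{x\}}(x)\le s(x)^2\qquad\text{for all }x\in\Omega. \tag{6.2}$$

*The number of cubes.* By (6.2), each $x\in\Omega$ is within $s(x)$ of some $p\in P$. For such a pair, $\frac25s(x)\le s(p)\le\frac85s(x)$. Thus $x\in B(p,\frac52s(p))$ and $s(x)\ge\frac58s(p)$, which gives $\int_\Omega s^{-n}\lesssim|P|$. By (6.1),
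$$b+1\le\sum_i|\mathcal C_i|=\int_\Omega\sum_{i:\,x\in U_i}2^{in}\,dx\lesssim\int_\Omega s^{-n}\lesssim|P|. \tag{6.3}$$
Let $X$ be the set of all centers. By (6.1) and (6.2), applying (2.1) to $P\cup X$ with $q=c_n$ yields a design for our requests with the anchor $z$. Hence $N(\{z\})\lesssim|P|$.

*The cost of not knowing $z$.* Let $d_i=\max_{x\in U_i}\|x-z\|$, so that $R_i\le8d_i$. We claim that $\sum_id_i^24^i\lesssim|P|$. By (6.3), this holds for the sum over the phases with $d_i^24^i\le16c_n$.

For any other phase, take $x\in U_i$ with $\|x-z\|=d_i$, and a least-energy chain from $z$ to $x$ in $P\cup\{x\}$. Its energy is at most $c_n4^{-i}$. Consider its first vertex at distance at least $d_i$ from $z$, and the last earlier vertex at distance at most $d_i/2$. If $u$ vertices lie strictly between these two, then Cauchy–Schwarz gives $u+1\ge d_i^24^i/(4c_n)>4$. Consequently,
$$d_i^24^i\le8c_n\,\big|\{p\in P:\ d_i/2<\|p-z\|<d_i\}\big|. \tag{6.4}$$

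Group these phases by $l=\lfloor\log_2d_i\rfloor$. Within a group, the sum of the $d_i^24^i$ is at most $16/3$ times the last term. By (6.4), that term is at most $8c_n$ times the number of $p\in P$ with $2^{l-1}<\|p-z\|<2^{l+1}$. Each point is counted for at most two values of $l$, which proves the claim.

Thus $\Pi=\sum_iR_i^24^i\lesssim|P|$. Proposition 4.5 with $A'=\{z\}$ completes the proof. ∎

**Remark 6.2.** The paths can dominate the cost. Suppose $F$ is as in the theorem and has exactly two minimizers in $\Omega$, at distance $d$, with quadratic growth at each. Then $\int_\Omega s^{-n}=O(\log(L/\epsilon))$ as $\epsilon\to0$, so by (6.3) only logarithmically many values are requested. However, one minimizer is at distance at least $d/2$ from $z$. By (6.2) and Cauchy–Schwarz, every reliable method has $N'+1\ge Ld^2/(20\epsilon)$.

## 7. Conclusion

We determined the cost of evaluating a path-integral objective at a finite set of points, and showed that this cost can be attained online up to an absolute constant. This gave a trigger for buying exact evaluations at a common tolerance, and an instance-optimal method for certified global minimization from gradients.

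Several questions remain. Methodologically, the constant $10^9$ was not optimized, and a practical version of Algorithm 1 would need a far smaller one. Theoretically, our lower bounds use only the Lipschitz continuity of the gradient and guarantees that hold with certainty, so they do not cover smoother classes or Monte Carlo quadrature. We also leave open the online cost of requests for differences $F(x)-F(y)$ between arbitrary pairs of points.

## References

[1] N. Alon and Y. Azar, *On-line Steiner trees in the Euclidean plane*, Discrete Comput. Geom., 10 (1993).

[2] D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal., 274 (2018); arXiv:1706.02235.

[3] F. Bachoc, T. Cesari, and S. Gerchinovitz, *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates*, NeurIPS, 2021.

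[4] P. Balister et al., *River landscapes and optimal channel networks*, Proc. Natl. Acad. Sci. USA, 115 (2018).

[5] F. Bornemann and G. Wechslberger, *Optimal contours for high-order derivatives*, arXiv:1107.0498.

[6] M. Brazil, C. Ras, and D. Thomas, *A flow-dependent quadratic Steiner tree problem in the Euclidean plane*, Networks, 64 (2014).

[7] N. Buchbinder and J. Naor, *The design of competitive online algorithms via a primal-dual approach*, Found. Trends Theor. Comput. Sci., 3 (2009).

[8] S. Chewi, S. Bubeck, and A. Salim, *On the complexity of finding stationary points of smooth functions in one dimension*, arXiv:2209.07513.

[9] T. Chu, G. Miller, and D. Sheehy, *Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph*, SODA, 2020.

[10] D. Fotakis, *On the competitive ratio for online facility location*, Algorithmica, 50 (2008).

[11] E. N. Gilbert, *Minimum cost communication networks*, Bell System Tech. J., 46 (1967).

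[12] A. Gupta, R. Ravi, K. Talwar, and S. W. Umboh, *LAST but not least: Online spanners for buy-at-bulk*, SODA, 2017.

[13] M. Imase and B. Waxman, *Dynamic Steiner tree problem*, SIAM J. Discrete Math., 4 (1991).

[14] P. McCullagh and J. A. Nelder, *Generalized Linear Models*, 2nd ed., Chapman and Hall, 1989.

[15] P. Molin and C. Neurohr, *Computing period matrices and the Abel–Jacobi map of superelliptic curves*, arXiv:1707.07249.

[16] D. Sleator and R. Tarjan, *A data structure for dynamic trees*, J. Comput. System Sci., 26 (1983).

[17] M. Talagrand, *Sample boundedness of stochastic processes under increment conditions*, Ann. Probab., 18 (1990).

[18] J. Traub, G. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[19] C. Varner and V. Patel, *A novel gradient methodology with economical objective function evaluations for data science applications*, arXiv:2309.10894.

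[20] C. Varner and V. Patel, *A novel first-order method with event-driven objective evaluations*, arXiv:2503.03526.

[21] J. C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom., 8 (1973).

[22] G. Wolansky, *Limit theorems for optimal mass transportation*, arXiv:0903.0145.

[23] Q. Xia, *Optimal paths related to transport problems*, Commun. Contemp. Math., 5 (2003).

[24] R. Zhao, *The instance-dependent price of certified Lipschitz optimization*, arXiv:2612.00986.
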